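\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Theorem (informal)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathsf T}
\newcommand{\reach}{\operatorname{reach}_{\M}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Sing}{\Sigma_{\rm sing}}
\newcommand{\rs}{r_{\rm sing}}
\newcommand{\rc}{r_{\rm cyl}}
\newcommand{\hP}{\widehat P}
\newcommand{\hG}{\widehat G}

\title{A short proof of the MANOR rates\\ for the Manifold-Index Model}
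\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Manifold-Index Model, a regression function on a tube in $\R^D$ depends only on the nearest point of an unknown $m$-dimensional manifold. Wu and Maggioni proved that their estimator, MANOR, has tangent-space error $\widetilde O(n^{-2/(m+4)})$ and squared prediction error $\widetilde O(n^{-4/(m+4)})$, with constants polynomial in $D$. We give a simpler proof for the same estimator, hypotheses and sample threshold, including links that lose rank at isolated points. It rests on one invariant: each estimated plane is very close to the true tangent plane at \emph{some} nearby point. A parity argument, the same near and far from the rank-deficient points, shows that a refinement step preserves this property. No empirical process theory is needed.
\end{abstract}

\section{Introduction}

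Consider $n$ independent pairs $(X_i,Y_i)\in\R^D\times\R^p$ with
\[
 Y_i=F(X_i)+\zeta_i ,
\]
where the $X_i$ are copies of a vector $X$ and the $\zeta_i$ are centered noise. If $F$ is only known to have two bounded derivatives, a local estimator of width $b$ has squared error of order $b^4+(nb^D)^{-1}$, and the best rate is $n^{-4/(D+4)}$ \citep{Stone}. If $F$ varies in just $m$ known directions at each point, the neighborhoods can be long in the other directions, and $m$ replaces $D$.

\citet{WM} showed that the improved rate is attainable in polynomial time when these directions are the tangent spaces of an unknown manifold. Their estimator, Multiscale ANisotropic lOcal Regression (MANOR), alternates between estimating tangent planes and thinning the neighborhoods. Most of their proof is spent showing that this alternation is stable. We give a simpler reason for its stability, and with it a complete proof of their theorem.

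\subsection{The Manifold-Index Model}

Let $\M\subset\R^D$ be an $m$-dimensional submanifold of positive reach and $\Pi_\M$ its nearest-point projection. In the model, $X$ lies within distance $R<\reach$ of $\M$, and $F=f\circ\Pi_\M$ for a link $f:\M\to\R^p$. Neither $\M$ nor $f$ is known. We write $X=Q+Z$ with $Q=\Pi_\M X$, and likewise $x=q+z$ for any point of the tube. The projector onto $T_q\M$ is $P_q$.

\subsection{Main result}

\begin{informal}
Under the hypotheses (A1)--(A5) of \citet{WM}, which allow $Df$ to lose rank at finitely many points, MANOR satisfies, at an independent query $X=Q+Z$,
\[
 \E\|\hP(X)-P_Q\|=\widetilde O(n^{-2/(m+4)}),\qquad
 \E|\widehat F(X)-F(X)|^2=\widetilde O(n^{-4/(m+4)}).
\]
At fixed model scales, the constants, the required sample size and the running time are polynomial in $D+p$.
\end{informal}

The precise statement is Theorem~\ref{thm:main}. The theorem and the estimator are due to Wu and Maggioni; only the proof is new.

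\subsection{Contributions}

The original analysis of a refinement step treats three regions separately. Near a rank-deficient point it solves the fit for a quadratic response and perturbs the solution. In a surrounding annulus it studies a weighted normal equation. Elsewhere it expands the update in the tilt of the incoming planes and derives a recursion over two steps. One induction then keeps the neighborhoods aligned, and a second gives the rate. We replace these arguments as follows.
\begin{enumerate}[(i)]
\item \emph{One invariant.} Alignment (Definition~\ref{def:aligned}) contracts in a single step, so the two-step recursion disappears.
\item \emph{One argument for all regions.} We expand each fit around its \emph{foot}, where the estimated fiber meets $\M$. The normal slope then has no leading term to compute, and separating even from odd parts bounds it everywhere (Lemma~\ref{lem:fit}).
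\item \emph{One induction.} The error profile \eqref{eq:profile} gives both the stability and the rate.
\item \emph{Elementary sampling.} The pooling step needs only a few sample averages, none of which involves the planes estimated at the pooled points (Lemma~\ref{lem:pool}). Bernstein's inequality replaces the Vapnik--Chervonenkis bounds and the covering arguments.
\end{enumerate}

\subsection{Context and related work}

\paragraph{The original proof.}
We know of no proof other than that of \citet{WM}. We invoke none of its lemmas, but we keep several of its ideas. Our Phases~1 and~3 are shortened forms of its arguments. In Phase~2 we borrow the subtraction of the affine part of $F$, the use of the evenness of the kernel, the moment bound \eqref{eq:poincare} and the averaged differential \eqref{eq:Gbar}. The displacement $a_x+\bar a$ in Lemma~\ref{lem:pool} appears there in the leading term of the regular-region update, together with the observation that the shape operator is small on average.

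\paragraph{Index models.}
For a fixed index space, alternating between gradient estimates and elongated neighborhoods goes back to \citet{HJS}; see \citet{Xia} for pooled outer products of slopes. Projection onto a curve is studied by \citet{KKN}, \citet{WMcurve} and \citet{SK}. \citet{Kokot} propose a related iteration with Gaussian weights for manifolds. We use no results from these papers.

\paragraph{Computing nearest points.}
The idealized iteration of Section~\ref{sec:core} is the classical tangent-plane method for projecting a point onto a surface; see \citet{HW} and the survey of \citet{KS}.

\subsection{Organization and notation}

Section~\ref{sec:core} explains the idea, Section~\ref{sec:theory} states the hypotheses, estimator and results, and Appendix~\ref{app} contains all proofs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $P^\perp=I-P$, and $M^+$ for the pseudoinverse. The projector onto the $j$ leading eigenvectors of $M$ is $\Top_j(M)$. Geodesic distance and balls are $d_\M$ and $B_\M$. The shape operator is defined by $\langle S_{q,z}v,v'\rangle=\langle\mathrm{II}_q(v,v'),z\rangle$. Both $S_{q,z}$ and $Df(q)$ are extended by zero on the normal space $N_q\M$.

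\section{The core idea: follow the foot of the neighborhood}\label{sec:core}

Let $P$ be the current estimate of $P_q$ at $x=q+z$. The neighborhood of $x$ is a thin sleeve around the estimated fiber $x+\ker P$. That fiber meets $\M$ near $q+Pz$, and we call this point the \emph{foot}. To first order the sleeve is symmetric about the foot. We should therefore expect the slopes computed in it to span the tangent plane at the foot, rather than at $q$.

If $P=P_{q'}$ for some $q'$ near $q$, then $Pz\approx S_{q,z}(q'-q)$. So an idealized refinement step replaces $q'-q$ by $S_{q,z}(q'-q)$, and this map contracts by the factor $R/\reach$. The following definition leaves room for the errors in this picture.

\begin{definition}\label{def:aligned}
A rank-$m$ orthogonal projector $P$ is \emph{$\theta$-aligned} at $x=q+z$ if some $q'\in\M$ satisfies
\[
 |q'-q|\le\theta,\qquad R\,\|P-P_{q'}\|\le\theta/20 .
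\]
\end{definition}

We will show that one step turns $\theta$-aligned projectors into $\frac45\theta$-aligned ones, provided $\theta$ dominates the bias of the step. Let $b_k$ be the tangential width at step $k$. Let $d(q)$ be the geodesic distance from $q$ to the rank-deficient points, truncated at $1$. For a small constant $\eta$, the right tolerance is
\begin{equation}\label{eq:profile}
 \theta_k(q)=\frac{\eta\,b_k^2}{b_k+b_0\,d(q)} .
\end{equation}
It equals $\eta b_k$ where $Df$ loses rank and is of order $b_k^2$ away from such points. It is also almost constant across every neighborhood, because $b_0$ is small.

\section{Assumptions and main results}\label{sec:theory}

\paragraph{Conventions.}
\citet{WM} use a scale $\sigma_N$ for the spread of $Z$ in one direction and a bound $\sigma_{f,+}$ on $\|Df\|$. Their hypotheses, estimator and normalized errors are unaffected by rescaling $X$ and $Y$, so we take $\sigma_N=\sigma_{f,+}=1$.

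``Bounded'' means bounded independently of $n,D,p$. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $m$, $c$, $C_N$, $c_{\rm op}$, $C_{\rm pkt}$, the bounds in (A1)--(A3), and $\rs$ when $\Sing\ne\emptyset$. Constants $C'$ may also depend on a fixed confidence exponent $\tau>0$, on $w_Y$ and on the multipliers of Section~\ref{sec:scales}.

\subsection{Assumptions}

These are the hypotheses of \citet{WM} in our units. Let $\lambda(q)$ be the $m$-th singular value of $Df(q)$, $\Sing=\{\lambda=0\}$ and $d(q)=\min\{1,d_\M(q,\Sing)\}$. Fix $\rs\in(0,1/8]$; if $\Sing=\emptyset$, put $\rs=\reach$ instead. The \emph{regular region} is $\{q:d_\M(q,\Sing)\ge\rs/2\}$, and $\kappa_f$ is the supremum of $\|Df\|/\lambda$ on it. Put $a_\rho=e^{-1/[2(m+4)]}$.

\begin{description}[leftmargin=0pt,itemsep=4pt]
\item[(A1) Geometry.]
$\M$ is compact, $C^3$ and without boundary, $1\le m<D$, and $R=c\reach$ with $0<c<2/3$. Around each $o\in\M$ it has a graph chart $\phi_o(w)=o+w+g(w)$ of radius $\reach/5$, with $w\in T_o\M$ and $g(w)\in N_o\M$. In these charts $\|Dg\|\le1/4$, and $\reach\|D^2g\|+\reach^2\|D^3g\|$ is bounded.

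\item[(A2) Design.]
$Q$ has a $C^1$ density $\pi$ with infimum $\pi_->0$, and $\pi/\pi_-$ and $|\nabla\log\pi|$ are bounded. Given $Q=q$, the law $\mu_q$ of $Z$ is centered and its support is the normal ball of radius $R$, where $R^2\asymp D-m+2$. Its covariance $\Sigma_N(q)$ has spectrum in $[1,C_N]$ on $N_q\M$, so $R\ge1$. For unit $\nu$ and scalar Lipschitz $\varphi$,
\[
 \E_{\mu_q}\langle\nu,Z\rangle^4\le C_N,\qquad
 \operatorname{Var}_{\mu_q}\varphi\le C_N\Lip(\varphi)^2 .
\]
If $d_\M(q,q')\le1/8$, pull $\mu_{q'}$ back by the polar factor of the projection $N_q\M\to N_{q'}\M$. The result has log-density at most $C_Nd_\M(q,q')$ in absolute value with respect to $\mu_q$. Finally, let $\omega_{\rm bend}$ be the supremum of $(\E_{\mu_q}\langle\mathrm{II}_q(v,v),Z\rangle^2)^{1/2}$ over the regular region and unit tangents $v$. With a fixed gap,
\begin{equation}\label{eq:bend}
 a_\rho^{-2}(c+C_{\rm reg}\omega_{\rm bend})+a_\rho^{-4}C_{\rm reg}\omega_{\rm bend}<1 .
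\end{equation}

\item[(A3) Link.]
We have $p\ge m$ and $\|Df\|\le1$, and $Df$ has bounded Lipschitz constant in parallel frames. The set $\Sing$ has bounded cardinality, and $\lambda\ge c_{\rm op}d$ on $\M$. At each $q_0\in\Sing$ the nonzero singular values of $Df$ are at least $c_{\rm op}$. At these points $Df$ also has a first-order expansion in parallel frames, with remainder at most $t\,\omega(t)$ at distance $t$, where $\omega(t)\to0$ as $t\to0$. The balls $B_\M(q_0,2\rs)$ are disjoint, and on them
\begin{equation}\label{eq:opening}
 \|Df(q)(I-S_{q,z})^{-1}-Df(q)\|\le\varepsilon_{\rm sing}\lambda(q)\qquad(z\in N_q\M,\ |z|\le R).
\end{equation}

\item[(A4) Response packets.]
There are $\delta_Y,w_Y,p_0>0$ and a finite set $\mathcal R$ of radii, all strictly between $\max\{2.05R,\,2R+2C_{\rm pkt}w_Y\}$ and $\frac32\reach$, such that for all $q,q'\in\M$
\begin{gather}
 \PP\{d_\M(Q,q)\le w_Y,\ |f(Q)-f(q)|\le\delta_Y/4\}\ge p_0,\label{eq:core}\\
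 |q'-q|\le\max\mathcal R+2R,\quad |f(q')-f(q)|\le2\delta_Y\quad\Longrightarrow\quad d_\M(q,q')\le C_{\rm pkt}w_Y.\label{eq:packet}
\end{gather}

\item[(A5) Noise and resolution.]
The $\zeta_i$ are centered, mutually independent and independent of the predictors. Their unit projections have $\psi_2$ norm at most $\sigma_\zeta$, and $\sigma_\zeta/\delta_Y$ is bounded. On the Phase~1 sample, $|\zeta_i|\le\delta_Y/8$. With $\rc=\gamma_{\rm cyl}\rs$, we have $w_Y\le\varepsilon_0\min\{1,\rc\}$.
\end{description}

\subsection{Choice of scales}\label{sec:scales}

MANOR has fixed multipliers $C_{\rm link},H_0,K_0,C_{\rm samp}$ and $c_\rho\ge1$. Put
\[
 \Xi=(1+D+p)^4(1+R)^{16}(1+\sigma_\zeta)^2 .
\]
The number of steps $k_*$ is the largest $j\ge1$ with
\begin{equation}\label{eq:stop}
 \Bigl\lfloor\frac n{4j+8}\Bigr\rfloor\pi_-\bigl(K_0w_Ye^{1/[2(D+4)]}a_\rho^j\bigr)^{m+4}\ge C_{\rm samp}\,\Xi\log(2n).
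\end{equation}
Let $n_f=\lfloor n/(4k_*+8)\rfloor$ and $a_h=e^{1/[2(D+4)k_*]}$. The widths are
\[
 h_k=\bar rH_0R\,a_h^k,\qquad b_k=\bar rK_0w_Y(a_\rho a_h)^k,\qquad b_*=c_\rho b_{k_*},
\]
so $a_\rho\le b_k/b_{k-1}<1$. Here $\bar r$ is the mean radius selected in Phase~1 divided by $\min\mathcal R$, or $1$ if no radius is selected. Appendix~\ref{app:one} shows that $\bar r=1$ almost surely. The sample threshold is $n_0=C'\Theta\log^2(2+\Theta)$, where
\[
 \Theta=\max\Bigl\{\frac{\Xi}{\pi_-w_Y^{m+4}},\
 \frac{D+\log(2|\mathcal R|/p_0)}{p_0}\Bigl(1+\frac{\max\mathcal R+(\max\mathcal R)^2\reach}{w_Y}\Bigr)^2\Bigr\}.
\]

As in \citet{WM}, the margins and multipliers are supplied by the proof. We first take $C_{\rm link}$ and $C_{\rm reg}$ large, and then $\eta$ small in terms of the constants $C$. We require
\begin{equation}\label{eq:tuning}
 \varepsilon_{\rm sing}=\eta^2,\quad \gamma_{\rm cyl}\le\tfrac1{102},\quad H_0\ge\eta^{-1},\quad K_0\ge\eta^{-2},\quad C_{\rm samp}\ge(\tau+4)\eta^{-4}.
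\end{equation}
Last, we take $\varepsilon_0$ so small that $b_0=K_0w_Y$ satisfies
\begin{equation}\label{eq:resolution}
 c_\rho b_0\le\eta^3\min\{1,\rc\},\qquad \omega(t)\le\eta^2\ \text{ for }t\le b_0/\eta^2 .
\end{equation}

\subsection{The estimator used in the theorem}

The sample is split, independently of the data, into disjoint folds of size at least $n_f$. There are an anchor fold and a design fold for Phase~1, a fit fold and a pool fold for each step of Phase~2, and a prediction fold. We condition on the split.

\paragraph{Phase 1.}
At radius $r\in\mathcal R$, an anchor $i$ \emph{selects} the observations $j$ with $|Y_j-Y_i|\le\delta_Y$ and $|X_j-X_i|\le r$. The radius is kept if it selects at least a fraction $p_0/8$ of the design fold, and the covariance of these predictors has $(D-m)$-th largest eigenvalue at least $\lambda_N/8$. Here $\lambda_N\ge1$ is a known lower bound for the normal variances, by default $1$.

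An anchor with a kept radius is \emph{eligible}. It uses the smallest kept radius that maximizes a score of the covariance; the formula for the score will not matter. It records the mean $\bar X_i$ of its selected design points, and the \emph{raw projector} onto the $m$ bottom eigenvectors of their covariance. Its \emph{pooled projector} is $\Top_m$ of the average raw projector over the eligible anchors that it selects.

The \emph{star} of an eligible anchor $i$ consists of the eligible anchors $j$ with $|Y_j-Y_i|\le3\delta_Y/4$ and $|\bar X_j-\bar X_i|\le C_{\rm link}w_Y$. It is retained if it holds at least a fraction $p_0/8$ of the anchors. For a star $S$, let $x_S$ be the average of its means and $P_S$ be $\Top_m$ of the average of its pooled projectors. A point $x$ is assigned a retained star that minimizes $|P_S(x-x_S)|$ subject to $|x-x_S|\le2R$. We set $\hP_0(x)=P_S$. The \emph{cylinder} of $x$ is the set of $x'$ with
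\begin{equation}\label{eq:cyl}
 |P_S(x'-x)|\le\rc,\qquad |P_S^\perp(x'-x_S)|\le R+8\rc,\qquad |P_S(x'-x_S)|\le8\rc,
\end{equation}
and $\chi(x,x')$ is its indicator. If no star qualifies, the cylinder is empty and $\hP_0(x)$ is a fixed projector.

\paragraph{Phase 2.}
Let $K(s)=(1-s)_+^2$ and
\[
 s_k(x,x')=|x'-x|^2/h_k^2+|\hP_{k-1}(x)(x'-x)|^2/b_k^2 .
\]
Each predictor $u$ in the $k$-th pool fold, called a \emph{center}, fits an affine function to the $k$-th fit fold by least squares with weights $\chi(u,X_i)K(s_k(u,X_i))$. The fit is retained if its Gram matrix is invertible, and its slope is $\hG_u\in\R^{p\times D}$. The \emph{window} of $x$ is $\mathcal W=\{x':\chi(x,x')=1,\ s_k(x,x')\le1\}$, and
\[
 \hP_k(x)=\Top_m\bigl(\avg_u\hG_u^\T\hG_u\bigr),
\]
with the average over retained centers in $\mathcal W$. If there are none, $\hP_k(x)=\hP_{k-1}(x)$.

\paragraph{Phase 3.}
With sums over the prediction fold,
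\[
 \widehat F(x)=\frac{\sum_i\varpi_iY_i}{\sum_i\varpi_i},\qquad
 \varpi_i=\chi(x,X_i)\,K\Bigl(\frac{|x-X_i|^2}{h_{k_*}^2}+\frac{|\hP_{k_*}(X_i)(x-X_i)|^2}{b_*^2}\Bigr).
\]
If all weights vanish, $\widehat F(x)$ is the mean response of that fold.

\subsection{Results}

Assume (A1)--(A5), the choices of Section~\ref{sec:scales} and $n\ge n_0$. Let $X=Q+Z$ be an independent query. The \emph{targets} are the query and the predictors outside the Phase~1 folds. The three propositions hold on a common event $E$ of probability at least $1-Cn^{-\tau-1}$. This event belongs to the $\sigma$-field $\mathcal G$ generated by everything except the noise in the prediction fold.

\begin{proposition}[Phase 1]\label{prop:one}
For every target $x=q+z$ and every tube point $x'=q'+z'$:
\begin{enumerate}[(a),itemsep=0pt]
\item $R\|\hP_0(x)-P_q\|\le Cw_Y$;
\item if $|q'-q|\le\rc/4$, then $\chi(x,x')=1$;
\item if $\chi(x,x')=1$ and $|P(x'-x)|\le b\le1/2$, where $P$ is within $b/(20R)$ of $P_q$ or of $P_{q'}$, then $|q'-q|\le5b$.
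\end{enumerate}
\end{proposition}

\begin{proposition}[Phase 2]\label{prop:two}
For $0\le k\le k_*$ and every target $x=q+z$ outside the folds of steps $1,\dots,k$, the projector $\hP_k(x)$ is $\theta_k(q)$-aligned at $x$. In particular $R\|\hP_k(x)-P_q\|\le\theta_k(q)$.
\end{proposition}

\begin{proposition}[Phase 3]\label{prop:three}
$\E\bigl[|\widehat F(X)-F(X)|^2\mid\mathcal G\bigr]\le C\bigl(\|Df(Q)\|^2\theta_{k_*}(Q)^2+b_*^4\bigr)$.
\end{proposition}

\begin{theorem}[{\citealp{WM}}]\label{thm:main}
There are a constant $C_{\rm reg}$, depending only on $m,C_N,\kappa_f$, and positive margins $\varepsilon_{\rm sing},\gamma_{\rm cyl},\varepsilon_0$, depending only on the fixed model parameters, with the following property. Under (A1)--(A5) and for $n\ge n_0$, MANOR tuned as above satisfies
\begin{align*}
 \E\|\hP_{k_*}(X)-P_Q\|&\le C'\Bigl(\frac{\Xi\log^2(2n)}{\pi_-n}\Bigr)^{\frac2{m+4}}\log(2n)+\frac{C}{n^{\tau+1}},\\
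 \E|\widehat F(X)-F(X)|^2&\le C'\Bigl(\frac{\Xi\log^2(2n)}{\pi_-n}\Bigr)^{\frac4{m+4}}\log(2n)
 +C\,\frac{\operatorname{diam}(f(\M))^2+p\sigma_\zeta^2}{n^{\tau+1}} .
\end{align*}
If $m$, the margins, the scale ratios and $\operatorname{vol}(\M)/\reach^m$ are fixed, then $\Xi/\pi_-$ and $n_0$ grow at most polynomially in $D+p$. We have $k_*=O(\log n)$. Training takes
\[
 O\bigl(n|\mathcal R|(nD^2+D^3)+k_*\{n^2(D^2+Dp)+n(D^3+D^2p)\}\bigr)
\]
operations, which is $O(n^2(D^2+Dp)\log n)$ for a fixed grid and $n\ge D$. One evaluation of $\widehat F$ takes $O(n(Dm+p))$ operations.
\end{theorem}

\section{Discussion}

The proof isolates the role of each curvature and smoothness hypothesis. Conditions \eqref{eq:bend} and \eqref{eq:opening} enter only through one local curvature bound, the number $\varkappa$ in \eqref{eq:kappa}. The expansion of $Df$ at rank-deficient points is used once, to bound the odd part of a Taylor remainder.

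Neither proof evaluates the margins or $C_{\rm reg}$, and we make no comparison between their numerical values. The intermediate propositions of \citet{WM} hold simultaneously over the whole tube. Ours hold at the sample points and the query, which is all that the theorem requires; we do not reprove the uniform versions.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}

Put $L=(\tau+4)\log(2n)$. \emph{With high probability} means outside an event of probability at most $Ce^{-L}$. We use at most $Cn^3$ such events, and $E$ is their intersection. In Appendix~\ref{app:end} we check directly from \eqref{eq:stop} that $n\ge n_0$ implies
\begin{equation}\label{eq:counts}
 n_fp_0\ge L\Bigl(\frac{(\max\mathcal R)^2R}{w_Y}\Bigr)^2,\qquad
 \sqrt{\frac{L}{n_f\pi_-b^m}}\le\frac{\eta^2b^2}{\sqrt\Xi}\quad\text{for }b\ge b_{k_*}.
\end{equation}

\subsection{Tools}

\begin{lemma}[Weighted averages]\label{lem:avg}
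Let $(a_i,\varphi_i)$ be independent pairs with $0\le a_i\le1$, where $\varphi_i$ lies in a Euclidean space and $|\varphi_i|\le B$ when $a_i>0$. If $N=\sum\E a_i\ge CL$, then with high probability
\[
 \sum a_i\ge\frac N2,\qquad
 \Bigl|\frac{\sum a_i\varphi_i}{\sum a_i}-\bar\varphi\Bigr|\le CB\sqrt{\frac LN},
 \qquad\text{where }\bar\varphi=\frac{\sum\E a_i\varphi_i}N .
\]
\end{lemma}
\begin{proof}
Let $\xi_i$ be independent centered vectors in a Hilbert space with $|\xi_i|\le A$ and $\sum\E|\xi_i|^2\le V$. Bernstein's inequality states that $\PP\{|\sum\xi_i|\ge s\}\le2\exp(-s^2/(2V+2As/3))$ \citep[a consequence of Theorem~3.4]{Pinelis}. Apply it after centering to $a_i$, with $V=N$, and to $a_i(\varphi_i-\bar\varphi)$, with $V=4B^2N$. The means of the latter sum to zero.
\end{proof}

We apply this lemma to matrices with the Frobenius norm. The next one is a variant of the $\sin\Theta$ argument of \citet{DK}.

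\begin{lemma}[Leading eigenspaces]\label{lem:eig}
Let $M\succeq0$, and let $P$ be a rank-$j$ projector with $PMP\succeq aP$ and $\|P^\perp MP^\perp\|\le a/2$, where $a>0$. Then
$\|\Top_j(M)-P\|\le2\|(PMP)^+MP^\perp\|$.
In particular, $\|M-P\|\le1/3$ implies $\|\Top_j(M)-P\|\le3\|M-P\|$.
\end{lemma}
\begin{proof}
Let the columns of $V$ be the $D-j$ bottom eigenvectors, so that $MV=V\Delta$, with $\|\Delta\|\le a/2$ by the min--max principle. Multiplying by $(PMP)^+$ gives $PV+(PMP)^+MP^\perp V=(PMP)^+V\Delta$. The right side has norm at most $\|PV\|/2$, and $\|PV\|=\|\Top_j(M)-P\|$.
\end{proof}

\paragraph{Reach.}
We use three standard facts (\citealp[Theorem~4.18]{Federer}; \citealp[Propositions~6.1 and~6.3]{NSW}):
\[
 |P_q^\perp(q'-q)|\le\frac{|q'-q|^2}{2\reach},\qquad \|S_{q,z}\|\le\frac{|z|}{\reach},\qquad
 d_\M(q,q')\le2|q-q'|\ \text{ if }|q-q'|\le\frac{\reach}2 .
\]
By the second, $R\|P_q-P_{q'}\|\le c\,d_\M(q,q')$, and the $p\times D$ matrix $Df$ and the function $\lambda$ are $C$-Lipschitz. By the third, points of $\M$ close to $o$ lie in the chart at $o$. For a tube point $x=q+z$ and any $q'\in\M$, take the inner product of $q-q'=P_{q'}(x-q')+P_{q'}^\perp(x-q')-z$ with $q-q'$. The first fact then gives
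\begin{equation}\label{eq:chord}
 \Bigl(1-\frac{R+|x-q'|}{2\reach}\Bigr)|q-q'|\le|P_{q'}(x-q')| .
\end{equation}

\paragraph{Coordinates.}
Fix $o\in\M$. Let $\K_o(\xi)$ be the $D\times D$ matrix $\nu\mapsto S_{o,\nu}\xi$. It is linear in $\xi$ and equals $P_o\K_o(\xi)P_o^\perp$. The polar factor in (A2), from $N_o\M$ to the normal space at $\phi_o(w)$, is $U_w=(I-Dg^\T)(I+Dg\,Dg^\T)^{-1/2}$. Taylor's formula and (A1) give $|g(w)|\le C|w|^2/R$ and
\begin{equation}\label{eq:taylor}
 U_w=I-\K_o(w)+O(|w|^2/R^2),\qquad
 P_{\phi_o(w)}=P_o+\K_o(w)+\K_o(w)^\T+O(|w|^2/R^2).
\end{equation}
In particular, if $P$ is $\theta$-aligned at $q+z$ and $\theta\le\eta$, then
\begin{equation}\label{eq:aligned}
 R\|P-P_q\|\le\theta,\qquad |Pz|\le\bigl(\|S_{q,z}\|+\tfrac1{20}\bigr)\theta+C\theta^2 .
\end{equation}

The \emph{coordinates at $o$} of the tube point $\phi_o(w)+U_wz$ are $(w,z)\in T_o\M\times N_o\M$. By (A2), the law of a predictor on $\{|w|\le1/20\}$ is
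\[
 \pi(o)\,\rho(w,z)\,dw\,\mu_o(dz),\qquad\text{where}\quad \rho=1+O(|w|),\quad\int z\rho\,d\mu_o=0 .
\]
For a scalar Lipschitz function $\varphi$ of $z$,
\begin{equation}\label{eq:poincare}
 \Bigl|\int\varphi\,z\,d\mu_o\Bigr|\le C_N\Lip\varphi,\qquad
 \Bigl|\int\varphi\,z\,(\rho-1)\,d\mu_o\Bigr|\le C|w|\Lip\varphi .
\end{equation}
Indeed, subtracting the mean of $\varphi$ changes neither integral. Then test against a unit vector and use Cauchy--Schwarz and the variance bound in (A2).

\subsection{Phase 1: proof of Proposition~\ref{prop:one}}\label{app:one}

\paragraph{One anchor.}
Condition on anchor $i$. If it selects $j$ at some radius, then $d_\M(Q_j,Q_i)\le C_{\rm pkt}w_Y$ by \eqref{eq:packet}. This inequality in turn implies $|X_j-X_i|<\min\mathcal R$. So all radii select the same observations, which gives $\bar r=1$, and selection depends only on $(Q_j,\zeta_j)$. By \eqref{eq:core} and \eqref{eq:packet}, it has probability at least $p_0$.

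A selected design point thus has $Q$ within $Cw_Y$ of $Q_i$, and its displacement still has law $\mu_Q$. Its mean is within $Cw_Y$ of $Q_i$, and its covariance is $\Sigma=\operatorname{Cov}Q+\E\,\Sigma_N(Q)$. With $P=P_{Q_i}$ we have $|P^\perp(Q-Q_i)|\le Cw_Y^2/R$ and $\|P_Q-P\|\le Cw_Y/R$. Hence
\[
 \|P\Sigma P\|\le Cw_Y,\qquad \|P^\perp\Sigma P\|\le Cw_Y/R,\qquad P^\perp\Sigma P^\perp\succeq(\lambda_N-Cw_Y)P^\perp .
\]
Apply Lemma~\ref{lem:avg} to $X_j-X_i$ and its outer square. By \eqref{eq:counts}, the same bounds hold with high probability for the sample mean and covariance, and the anchor is eligible. Lemma~\ref{lem:eig}, applied with $P^\perp$, puts the raw projector within $Cw_Y/R$ of $P_{Q_i}$.

\paragraph{Stars.}
The anchors averaged in a pooled projector, or in a star, have base points within $Cw_Y$ of each other. By Lemma~\ref{lem:eig}, every star therefore has a point $q_S\in\M$ with
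\[
 |x_S-q_S|+R\|P_S-P_{q_S}\|\le Cw_Y .
\]
Fix a target $x=q+z$. With high probability, at least a fraction $p_0/2$ of the anchors satisfy the event in \eqref{eq:core}. Their responses differ by at most $3\delta_Y/4$, and their means by at most $C_{\rm link}w_Y$ if $C_{\rm link}$ is large. The star of any one of them is thus retained, with $|x-x_S|\le2R$ and $|P_S(x-x_S)|\le Cw_Y$.

The star assigned to $x$ satisfies the same two inequalities. Since $c<2/3$, \eqref{eq:chord} gives $|q_S-q|\le Cw_Y$ for that star. This proves (a), and also $|x_S-q|\le Cw_Y$.

\paragraph{The cylinder.}
If $|q'-q|\le\rc/4$, then $|P_q(x'-q)|\le(1+2c)|q'-q|\le\frac23\rc$ and $|x'-q|\le R+\rc/4$. Since $w_Y\le\eta^3\rc$, \eqref{eq:cyl} holds. This is (b).

Conversely, \eqref{eq:cyl} implies $|x'-q|\le R+17\rc\le R+\reach/6$. Then \eqref{eq:chord}, with the roles of the two points exchanged, gives $|q'-q|\le4|P_q(x'-x)|\le8\rc$. Hence $|x-q'|\le R+8\rc$, and \eqref{eq:chord} also gives $|q'-q|\le4|P_{q'}(x'-x)|$. Under either hypothesis of (c) we obtain $|q'-q|\le4b+\frac b{5R}(2R+|q'-q|)$, so $|q'-q|\le5b$.\qed

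\subsection{Phase 2: proof of Proposition~\ref{prop:two}}

\subsubsection{Local scales}

Fix a step $k\ge1$ and a target $x$, with base point $q$, outside the folds of steps $1,\dots,k$. Put
\[
 b=b_k,\qquad h=h_k\ge R/\eta,\qquad \theta=\tfrac54\theta_k(q)\le2\eta b,\qquad \ell=\lambda(q)+b .
\]
The number $\ell$ is the size of the weakest tangential slope seen in the window. Call $x$ \emph{regular} if $d_\M(q,\Sing)\ge\rs$ and \emph{singular} otherwise. Put $\varkappa=\kappa_f\min\{\omega_{\rm bend},1/R\}$ in the first case and $\varkappa=2\eta^2/R$ in the second. For $q_1\in B_\M(q,60b)$ and unit $\nu$,
\begin{equation}\label{eq:kappa}
 \|S_{q_1,\nu}\|\le\varkappa,\qquad\|Df(q_1)S_{q_1,\nu}\|\le\varkappa\,\lambda(q_1).
\end{equation}
In the regular case this holds because the normal variances are at least $1$. In the singular case, multiply the matrix in \eqref{eq:opening} by $I-S_{q_1,z}$ to get the second bound. It implies the first off $\Sing$, and on $\Sing$ by continuity.

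To track what $C_{\rm reg}$ depends on, we write $C_*$ for constants $C$ that, \emph{when $x$ is regular}, depend only on $m,C_N,\kappa_f$. A regular target has $\ell\ge1/C$, so in both cases
\[
 R\varkappa\le C_*,\qquad Cb\le C_*\ell,\qquad \lambda(q_1)\le C_*\ell .
\]
We write $\epsilon$ for any quantity of the form $C_*\varkappa+C\eta$, so that $C_*\epsilon$ is again of this form. Condition \eqref{eq:bend} forces $\omega_{\rm bend}<1/C_{\rm reg}$. Choosing $C_{\rm reg}$ large in terms of $m,C_N,\kappa_f$, and then $\eta$ small, therefore makes each $\epsilon$ below smaller than any prescribed $1/C_*$.

The matrices in \eqref{eq:kappa} have $m^2$ entries in suitable bases, each linear in $\nu$. Hence
\begin{equation}\label{eq:rms}
 \|S_{q_1,Z}\|_{L^2(\mu_{q_1})}\le\epsilon,\qquad \|Df(q_1)S_{q_1,Z}\|_{L^2(\mu_{q_1})}\le\epsilon\ell .
\end{equation}

\begin{lemma}[Negligible terms]\label{lem:small}
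Let $o,q_1,q_2\in B_\M(q,30b)$.
\begin{enumerate}[(a),itemsep=0pt]
\item $\ell b^2+(\eta^2+R\varkappa)b^2+\min\{b^2,R\varkappa\ell b\}\le C\eta\ell\theta$.
\item For $|w|\le6b$, the remainder $r_o(w)=f(\phi_o(w))-f(o)-Df(o)w$ satisfies $|r_o(w)|\le Cb^2$ and $|r_o(w)-r_o(-w)|\le C\eta\ell b$.
\item If $\|G-Df(q)\|\le C\ell$, then $GP_{q_1}P_{q_2}^\perp=G\,\K_o(q_1-q_2)+O(\eta\ell\theta/R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $s=b+b_0d(q)$, so that $\eta b^2\le\theta s$. Since $s\le2\eta^2$, we have $b^2\le2\eta\theta$. This bounds the first term, and all terms if $x$ is regular. If $x$ is singular, the other terms are at most $C\min\{b^2,\eta^2\ell b\}$. As $s\le b+C\eta^2\ell$,
\[
 s\min\{b^2,\eta^2\ell b\}\le C\eta^2\ell b^2\le C\eta\ell\theta s .
\]

(b) The first bound is Taylor's, and it implies the second if $\ell\ge b/\eta$. Otherwise all points involved lie within $t=Cb/\eta$ of some $q_0\in\Sing$. A parallel frame along geodesics from $q_0$ is an affine function of position up to $O(t^2)$. So by (A3) and \eqref{eq:resolution}, the matrix $Df$ is there an affine function of position up to $O(\eta^2t+t^2)=O(\eta b)$. Since $\phi_o(w)+\phi_o(-w)-2o=O(b^2)$,
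\[
 Df(\phi_o(w))+Df(\phi_o(-w))-2Df(o)=O(\eta b).
\]
Up to $O(b^2)$, the restriction of this matrix to $T_o\M$ is the derivative of $r_o(w)-r_o(-w)$. Integrate it and use $b\le\ell$.

(c) By \eqref{eq:taylor}, the two matrices differ by $O(b^2/R)$. By (a), it remains to show that each is $O(\varkappa\ell b)$. For $G\K_o(q_1-q_2)$ this follows from \eqref{eq:kappa}. For the other, transport a unit normal $\nu$ along a shortest geodesic $\sigma$ from $q_2$ to $q_1$, so that $\dot\nu=-S_{\sigma,\nu}\dot\sigma$. Then $GP_{q_1}\nu$ vanishes at $q_1$. Its derivative is $O(\varkappa\ell)$ by \eqref{eq:kappa}, because $\|GP_{q_1}-Df(\sigma)\|\le C\ell$.
\end{proof}

Call a tube point $u$, with base point $q_u$, \emph{ready} if $|q_u-q|\le5b$, parts (b) and (c) of Proposition~\ref{prop:one} hold at $u$, and $P=\hP_{k-1}(u)$ is $\theta$-aligned at $u$. Its \emph{shift} and \emph{foot} are
\[
 a_u=P(u-q_u),\qquad o_u=\phi_{q_u}(P_{q_u}a_u).
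\]
By \eqref{eq:aligned}, $|a_u|\le\theta$ and $|P_{q_u}^\perp a_u|\le\theta^2$. Therefore
\begin{equation}\label{eq:foot}
 o_u=q_u+a_u+O(\theta^2),\qquad P(u-o_u)=O(\theta^2),\qquad R\|P-P_{o_u}\|\le2\theta .
\end{equation}

The tangential slope of a fit will be an average of $Df(o)(I-S_{o,z})^{-1}$ along a fiber. For $o\in B_\M(q,30b)$ and $|u-o|\le2R$, define
\begin{equation}\label{eq:Gbar}
 \bar G(o,u)=\frac{\int Df(o)(I-S_{o,z})^{-1}\,\vartheta\,d\mu_o}{\int\vartheta\,d\mu_o},\qquad
 \vartheta(z)=\frac{(1-|o+z-u|^2/h^2)^{3+m/2}}{\det(I-S_{o,z})} .
\end{equation}
We need only two properties of it:
\begin{equation}\label{eq:Gbar2}
\begin{aligned}
 \|\bar G(o,u)-Df(o)\|&\le\epsilon\ell,\\
 \|\bar G(o,u)-\bar G(o',u')\|&\le Cb\qquad\text{if }|o-o'|+|u-u'|=O(b).
\end{aligned}
\end{equation}
The first follows from \eqref{eq:rms}, as $1/C_*\le\vartheta\le C_*$. For the second, write $o'=\phi_o(w)$ and substitute $z'=U_wz$. By (A1), $S_{o',U_wz}=S_{o,z}+O(b)$, so both integrands change by $O(b)$. By (A2), the measure changes by a factor $1+O(b)$.

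\subsubsection{One fit}

\begin{lemma}\label{lem:fit}
Let $u$ be a ready center with foot $o$. With high probability over the fit fold, its fit is retained and
\[
 R\|\hG_uP_o^\perp\|\le\epsilon\ell\theta,\qquad
 \|\hG_u-Df(o)\|\le\epsilon\ell,\qquad
 \|\hG_u-\bar G(o,u)\|\le Cb+\epsilon\ell\theta/b .
\]
\end{lemma}
\begin{proof}
Use coordinates $(w,z)$ at $o$ for a generic predictor $X$. Write $P=\hP_{k-1}(u)$, $J=Df(o)$ and $S_z=S_{o,z}$. By readiness, the fitting weight is $W=K(s_k(u,X))$ on $\{|w|\le6b\}$ and zero elsewhere. For a function $\varphi$ on this set, let $\varphi^\pm$ be its even and odd parts in $w$, and put
\[
 \langle\varphi\rangle=b^{-m}\iint\varphi\,dw\,d\mu_o,\qquad \|\varphi\|_*=\sup|\varphi|+R\Lip_z\varphi .
\]
This norm is submultiplicative. We write $O_*$ for a bound in it, with a constant $C$.

\emph{Step 1: the weight and the response.} Put
\[
 t=P_o(X-o),\qquad y=P_o^\perp(X-o),\qquad v=(I-S_z)w,\qquad \gamma=|o+z-u|^2/h^2=O_*(\eta^2).
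\]
By \eqref{eq:taylor} and \eqref{eq:foot}, $t=v+O_*(b^2/R)$, $y=z+O_*(b^2/R)$ and $P(X-u)=v+Pz+O_*(b^2)$. Hence
\begin{equation}\label{eq:s}
 s_k(u,X)=\gamma+|v+Pz|^2/b^2+O_*(b),\qquad |Pz|\le2\theta,\qquad\|Pz\|_{L^4(\mu_o)}\le C_*\theta/R,
\end{equation}
where the last bound uses $\operatorname{rank}P=m$. Let
\[
 W_1=K(\gamma+|v+Pz|^2/b^2),\qquad W_0=K(\gamma+|v|^2/b^2).
\]
The function $W_0$ is even in $w$, and replacing $w$ by $-w$ in $W_1$ amounts to replacing $Pz$ by $-Pz$. Since $K'$ is Lipschitz,
\begin{equation}\label{eq:W}
 W=W_1+O_*(b),\qquad |W_1^-|\le C_*|Pz|/b,\qquad |W_1^+-W_0|\le C_*|Pz|^2/b^2 .
\end{equation}
Least squares reproduces the affine function $f(o)+Jt$, so we subtract it from $F$. Lemma~\ref{lem:small}(c), with $q_1=o$ and $q_2=\phi_o(w)$, and part (a) show that what remains is
\[
 r=r_o(w)-JU_wz=r_o(w)+JS_zw+O_*(\eta\ell\theta).
\]
Let $\alpha+Tt+Ny$ be the population fit of $r$, so that the population slope of $F$ is $J+TP_o+NP_o^\perp$. In Steps~2 and~3 we test against a unit vector of $\R^p$ and so treat $r$ as scalar.

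\emph{Step 2: the intercept and the tangential slope.} First fit $r$ on $(1,z,v/b)$ in the inner product $\langle W_0\,\cdot\,\rangle$. By parity, $(1,z)$ fits $r^+$ and $v/b$ fits $r^-$. The Gram matrix lies between $I/C_*$ and $C_*I$, by (A2) and because $W_0\ge1/4$ for $|w|\le b/3$. For fixed $z$, the substitution $w\mapsto v$ shows that $\int W_0vv^\T dw$ is a fixed multiple of $\vartheta(z)I$. So the slope of $JS_zw=J((I-S_z)^{-1}-I)v$ in this fit is exactly $\bar G(o,u)-J$. By Lemma~\ref{lem:small}(b), the rest of $r^-$ is $O(b\min\{b,\eta\ell\}+\eta\ell\theta)$, and $r^+=O(b^2+\eta\ell\theta)$.

The actual fit uses the weight $\rho W$ and the regressors $(1,y,t/b)$. These differ from the previous ones by at most $C_*\theta/b$ pointwise, since $b^2\le2\eta\theta$. Its Gram matrix is therefore also at least $I/C_*$. Subtracting the two sets of normal equations and using \eqref{eq:rms}, we see that the coefficients differ by at most
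\[
 C_*(\theta/b)\langle r^2\rangle^{1/2}\le Cb\theta+\epsilon\ell\theta .
\]
Together with \eqref{eq:Gbar2}, this gives
\begin{equation}\label{eq:alphaT}
 |\alpha|\le Cb^2+\epsilon\ell\theta,\qquad
 |J+T-\bar G(o,u)|\le C\min\{b,\eta\ell\}+\epsilon\ell\theta/b,\qquad |T|\le\epsilon\ell .
\end{equation}

\emph{Step 3: the normal slope.} The normal equation for $y$ gives $|N|\le C_*|\langle\rho W(r-\alpha-Tt)\,y\rangle|$. Here $r-\alpha-Tt=e+O_*(\eta\ell\theta)$, where
\[
 e=r_o(w)-\alpha+JS_zw-Tv=O_*(\ell b).
\]
Replace, in turn, $y$ by $z$, $\rho$ by $1$, $W$ by $W_1$, and $r-\alpha-Tt$ by $e$. By \eqref{eq:poincare}, each replacement costs $O((\ell b^2+\eta\ell\theta)/R)=O(\eta\ell\theta/R)$. By parity,
\[
 \langle W_1ez\rangle=\langle W_1^-e^-z\rangle+\langle(W_1^+-W_0)e^+z\rangle+\langle W_0e^+z\rangle .
\]
For each $w$, the odd part $e^-=r_o^-+JS_zw-Tv$ has $L^2(\mu_o)$ norm at most $\epsilon\ell b$. H\"older's inequality with exponents $4,2,4$, together with \eqref{eq:s} and \eqref{eq:W}, bounds the first term in every unit direction by $\epsilon\ell\theta/R$.

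The even part $e^+=r_o^+-\alpha$ does not depend on $z$, and $|e^+|\le Cb^2+\epsilon\ell\theta$. Use \eqref{eq:s} and \eqref{eq:W} for the second term. For the third, use \eqref{eq:poincare} and $\Lip_zW_0\le C_*\varkappa+C\eta^2/R$. The two terms are together at most
\[
 (C_*\varkappa+C\eta^2/R)(Cb^2+\epsilon\ell\theta)\le\epsilon\ell\theta/R,
\]
by Lemma~\ref{lem:small}(a). Thus $R|N|\le\epsilon\ell\theta$. With \eqref{eq:alphaT}, this proves the three bounds for the population slope.

\emph{Step 4: sampling.} The regressor $\psi=(1,y,t/b)$ has norm at most $CR$, and $|F-f(o)|\le1$ on the support. The expected total weight is at least $n_f\pi_-b^m/C$. Apply Lemma~\ref{lem:avg} to $\psi\psi^\T$ and to $\psi(F-f(o))^\T$. Given the predictors, each entry of $\sum W_i\psi_i\zeta_i^\T/\sum W_i$ is a sum of independent centered sub-Gaussian terms, so its $\psi_2$ norm is at most $CR\sigma_\zeta(\sum W_i)^{-1/2}$. Take a union bound over the entries. With high probability the sample Gram matrix is invertible, and by \eqref{eq:counts} the coefficients of $\psi$ have error at most
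\[
 C(1+D+p)^2R^2(1+\sigma_\zeta)\sqrt{\frac{L}{n_f\pi_-b^m}}\le\frac{C\eta^2b^2}R\le\frac{C\eta\ell\theta}R .
\]
This error, divided by $b$ for the tangential slope, preserves the three bounds.
\end{proof}

\subsubsection{One pool}

\begin{lemma}\label{lem:pool}
Suppose that $x$ is ready. With high probability over the pool fold, the following implication holds. If every center in the window $\mathcal W$ of $x$ is ready and satisfies the conclusions of Lemma~\ref{lem:fit}, then $\hP_k(x)$ is $\frac45\theta$-aligned at $x$.
\end{lemma}
\begin{proof}
Use coordinates at the foot $o=o_x$. Put $J=Df(o)$ and $\bar G_z=\bar G(o,o+z)$, and let $(w_u,z_u)$ be the coordinates of a center $u$. For $j=0,1$ and $\|G-J\|\le C_*\ell$, define
\[
 \Lambda_j(G,\xi)=\Psi_j(G)\,G\,\K_o(\xi),\qquad \Psi_0(G)=I,\qquad\Psi_1(G)=(G-J)^\T/\ell .
\]
These matrices are linear in $\xi$ and have rank at most $m$. By \eqref{eq:kappa} they have norm at most $C_*\varkappa\ell|\xi|$ and are $C_*\varkappa|\xi|$-Lipschitz in $G$.

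\emph{Step 1: three averages.} With high probability, the centers in $\mathcal W$ satisfy
\begin{equation}\label{eq:three}
\begin{gathered}
 \avg\|S_{q_u,u-q_u}\|\le\epsilon,\qquad \avg\lambda(q_u)\ge\ell/C_*,\\
 R\,\|\avg\Lambda_j(\bar G_{z_u},w_u)\|\le\epsilon\ell\theta\qquad(j=0,1).
\end{gathered}
\end{equation}
To see this, apply \eqref{eq:s} with $u=x$. For fixed $z$, the window lies between the two sets
\[
 \bigl\{w:\ |v|\le b\sqrt{1-\gamma}\pm(|Pz|+Cb^2)\bigr\},
\]
and both are symmetric in $w$. So $\mathcal W$ carries a fraction at least $1/C_*$ of the probability of $\{|w|\le6b\}$. Also, a function that is odd in $w$ and bounded by $1$ has mean at most $C_*\theta/(Rb)+Cb$ given $\mathcal W$.

The first fact and \eqref{eq:rms} give the population form of the first bound. The second fact and Lemma~\ref{lem:small}(a) give that of the third. Next, $\lambda(Q)\ge\ell-Cb$ on $\mathcal W$, which suffices for the second bound when $x$ is regular. In general, $Q$ has density at most $Cb^{-m}$ given $\mathcal W$, so the mean of $\lambda(Q)\ge c_{\rm op}d(Q)$ is also at least $b/C$, and hence at least $\ell/C$. Finally, by Lemma~\ref{lem:avg} and \eqref{eq:counts}, the sampling error of each average is at most $Cb^2$ times the bound on its terms. This proves \eqref{eq:three}, and the rest of the proof is deterministic.

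\emph{Step 2: the new point.} Let $\bar a=\avg a_u$ and $q'=\phi_o(P_o\bar a)$. Since $|P_o^\perp a_u|\le Cb\theta$, we have $q'=o+\bar a+O(b^2)=q+a_x+\bar a+O(b^2)$. By \eqref{eq:aligned} and the first bound in \eqref{eq:three},
\[
 |q'-q|\le\bigl(c+\tfrac1{20}\bigr)\theta+\bigl(\epsilon+\tfrac1{20}\bigr)\theta\le\tfrac45\theta
\]
once $\epsilon\le1/30$. It remains to show that $R\|\hP_k(x)-P_{q'}\|\le\theta/25$.

\emph{Step 3: the normal parts of the slopes.} Let $N_u=\hG_uP_{q'}^\perp$. Lemma~\ref{lem:fit} and \eqref{eq:Gbar2} give
\begin{equation}\label{eq:compare}
 \|\hG_u-J\|\le Cb+\epsilon\ell\le C_*\ell,\qquad \|\hG_u-\bar G_{z_u}\|\le Cb+\epsilon\ell\theta/b .
\end{equation}
By \eqref{eq:foot}, $o_u-q'=w_u+a_u-\bar a+O(b^2)$. Write $\hG_u=\hG_uP_{o_u}+\hG_uP_{o_u}^\perp$, and apply Lemma~\ref{lem:small}(c) to the first part and Lemma~\ref{lem:fit} to the second. We obtain
\[
 R\,\|N_u-\hG_u\K_o(w_u+a_u-\bar a)\|\le\epsilon\ell\theta,
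\]
and in particular $\|N_u\|\le C\ell b$. The vectors $a_u-\bar a$ average to zero. So, up to an error $\epsilon\ell\theta/R$, the matrix $\avg\Psi_j(\hG_u)N_u$ equals
\begin{align*}
 \avg\Lambda_j(\bar G_{z_u},w_u)
 &+\avg\bigl[\Lambda_j(\hG_u,w_u)-\Lambda_j(\bar G_{z_u},w_u)\bigr]\\
 &+\avg\bigl[\Lambda_j(\hG_u,a_u-\bar a)-\Lambda_j(J,a_u-\bar a)\bigr].
\end{align*}
The first term is bounded in \eqref{eq:three}. By \eqref{eq:compare}, each of the others is at most $C_*\varkappa(Cb^2+\epsilon\ell\theta)$. Lemma~\ref{lem:small}(a) now gives
\begin{equation}\label{eq:cross}
 R\,\|\avg\Psi_j(\hG_u)N_u\|\le\epsilon\ell\theta\qquad(j=0,1).
\end{equation}

\emph{Step 4: the leading eigenspace.} Let $M=P_{q'}(\avg\hG_u^\T\hG_u)P_{q'}$. By Lemma~\ref{lem:fit} and \eqref{eq:foot}, $\|\hG_u-Df(q_u)\|\le\epsilon\ell$. So for a unit $\xi\in T_{q'}\M$,
\[
 |M^{1/2}\xi|\ge\avg|\hG_u\xi|\ge\tfrac12\avg\lambda(q_u)-\epsilon\ell\ge\ell/C_* .
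\]
By \eqref{eq:compare}, also $|J\xi|\le|M^{1/2}\xi|+C_*\ell\le C_*|M^{1/2}\xi|$. Hence $\|M^+\|\le C_*/\ell^2$ and $\|M^+J^\T\|\le C_*/\ell$. The normal block $\avg N_u^\T N_u$ is $O(\ell^2b^2)$, so Lemma~\ref{lem:eig} applies. Since $\hG_u^\T=J^\T+\ell\,\Psi_1(\hG_u)$, \eqref{eq:cross} yields
\[
 R\|\hP_k(x)-P_{q'}\|\le2R\,\|M^+\avg\hG_u^\T N_u\|\le\epsilon\theta\le\theta/25 .\qedhere
\]
\end{proof}

\subsubsection{The induction}

For $k=0$ take $q'=q$ in Definition~\ref{def:aligned}. By Proposition~\ref{prop:one}(a) and \eqref{eq:tuning},
\[
 R\|\hP_0(x)-P_q\|\le C\eta^2b_0\le\theta_0(q)/20 .
\]
Suppose that the claim holds for $k-1$, and fix $x$ as above. If $|q_u-q|\le5b_k$, then $|d(q_u)-d(q)|\le10b_k$. Since $a_\rho^{-2}\le e^{1/5}<5/4$, \eqref{eq:profile} gives
\[
 \theta_{k-1}(q_u)\le\frac{\theta_{k-1}(q)}{1-10b_0}\le\frac{e^{1/5}\theta_k(q)}{1-10b_0}\le\theta .
\]
So $x$ is ready, and by Proposition~\ref{prop:one}(c) so is every center in its window.

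Given $x$, the readiness of a point depends only on that point and on the data used before step $k$. We may therefore apply Lemma~\ref{lem:fit} conditionally to each pair $(x,u)$, and Lemma~\ref{lem:pool} conditionally to each $x$. Over all steps this uses at most $Cn^2k_*\le Cn^3$ events. On their intersection, $\hP_k(x)$ is aligned with tolerance $\frac45\theta=\theta_k(q)$. The last assertion of Proposition~\ref{prop:two} is \eqref{eq:aligned}.\qed

\subsection{Phase 3: proof of Proposition~\ref{prop:three}}

Let the query be $x=q+z_x$, and put $b=b_*$ and $\theta=\theta_{k_*}(q)\le\eta b$. Use coordinates at $q$, and let $\avg$ run over the prediction points with $|w_i|\le6b$. By Propositions~\ref{prop:one} and~\ref{prop:two}, these points lie in the cylinder of $x$ and include every point of positive weight. They also have $\theta_{k_*}(Q_i)\le2\theta$. Since $P_{Q_i}(x-X_i)=P_{Q_i}(x-Q_i)$, \eqref{eq:taylor} gives
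\[
 \hP_{k_*}(X_i)(x-X_i)=-(I-S_{q,z_x})w_i+O(\theta+b^2).
\]
Thus $\varpi_i=\varpi_i^0+O(\theta/b+b)$, where
\[
 \varpi_i^0=K\bigl(|z_i-z_x|^2/h_{k_*}^2+|(I-S_{q,z_x})w_i|^2/b^2\bigr)
\]
is even in $w_i$. Since $\rho=1+O(b)$, Lemma~\ref{lem:avg} and \eqref{eq:counts} give $\avg\varpi_i^0\ge1/C$ and $|\avg\varpi_i^0w_i|\le Cb^2$ with high probability. They also show that the average contains at least $n_f\pi_-b^m/C$ points. Therefore
\[
 \avg\varpi_i\ge1/C,\qquad |\avg\varpi_iw_i|\le C(\theta+b^2).
\]
As $F(X_i)-F(x)=Df(q)w_i+O(b^2)$, the bias given $\mathcal G$ is at most $C(\|Df(q)\|\theta+b^2)$. The variance given $\mathcal G$ is at most $Cp\sigma_\zeta^2/\sum\varpi_i$, which is at most $Cb^4$ by \eqref{eq:counts}.\qed

\subsection{The sample threshold and the theorem}\label{app:end}

\paragraph{Stopping.}
One chart shows that $\operatorname{vol}(\M)\ge1/C$, so $\pi\le C\pi_-\le C$. Since $a_\rho^{m+4}=e^{-1/2}$, any $j$ satisfying \eqref{eq:stop} is at most $C\log(2n)$. For $n\ge n_0$ we have $n\ge C'\Theta\log^2(2n)$, with $C'$ as large as we wish. The first term of $\Theta$ then gives \eqref{eq:stop} for $j=1$. So $k_*$ exists, and $n_f\ge n/(C\log(2n))$. The second term of $\Theta$ gives the first inequality in \eqref{eq:counts}. The second inequality is \eqref{eq:stop} at $j=k_*$, combined with \eqref{eq:tuning}.

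That \eqref{eq:stop} holds at $k_*$ and fails at $k_*+1$ gives
\begin{equation}\label{eq:terminal}
 \frac1{Cn}\le b_{k_*}^{m+4}\le b_*^{m+4}\le\frac{C'\,\Xi\log^2(2n)}{\pi_-n}.
\end{equation}

\paragraph{Error bounds.}
By \eqref{eq:profile}, $\theta_{k_*}(q)\le C'b_*^2/(b_*+d(q))$. The density of $Q$ and the cardinality of $\Sing$ are bounded, so $\PP\{d(Q)\le t\}\le Ct^m$. Integrating this tail bound gives
\[
 \E\,\theta_{k_*}(Q)\le C'b_*^2\log(2n),\qquad
 \E\,\theta_{k_*}(Q)^2\le C'b_*^4\log(2n)\quad\text{if }m\ge2 .
\]
If $m=1$, then $\|Df\|=\lambda\le Cd$, and so $\|Df\|\theta_{k_*}\le C'b_*^2$ everywhere. With Propositions~\ref{prop:two} and~\ref{prop:three} and \eqref{eq:terminal}, these estimates give the leading terms of the theorem on $E$.

Off $E$, the projector error is at most $1$. The prediction is a convex combination of responses with $\mathcal G$-measurable weights, so its squared risk given $\mathcal G$ is at most $\operatorname{diam}(f(\M))^2+Cp\sigma_\zeta^2$. Multiplying by $\PP(E^c)\le Cn^{-\tau-1}$ gives the remaining terms.

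\paragraph{Dimension dependence.}
We have $\max\mathcal R\asymp\reach\asymp R\asymp\sqrt{D-m+2}$ and
\[
 1/\pi_-\le C\operatorname{vol}(\M)\le C\bigl(\operatorname{vol}(\M)/\reach^m\bigr)D^{m/2}.
\]
As in \citet{WM}, the fixed scale ratios are $w_Y$, $\sigma_\zeta$ and $p_0/(\pi_-w_Y^m)$, and the grid has fixed size. Then $\Xi/\pi_-$ and $\Theta$ grow at most polynomially in $D+p$.

\paragraph{Cost.}
The scan takes $O(n^2p+n|\mathcal R|(nD^2+D^3))$ operations. Pooled projectors, stars and assignments take $O(n^2D^2+nD^3)$. In each step of Phase~2, each of at most $n$ centers needs $O(n(D^2+Dp)+D^3+D^2p)$ operations for its fit. Each of at most $n$ targets needs $O(nD^2+D^3)$ for its pool. If projectors are stored as $D\times m$ bases, a query needs $O(nDm)$ operations for its star and weights, and $O(np)$ for the weighted sum. This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
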